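# Stable identifiability and minimax rates for generalized gamma mixtures on compact parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov and Zerubia showed that a finite mixture of generalized gamma distributions (GΓD) determines its components. We prove a quantitative form of this theorem for mixtures of at most $K\ge2$ components whose powers, shapes and scales are unknown and lie in a fixed compact set. For any fixed histogram with enough bins, the Wasserstein distance between two mixing measures, raised to the power $4K-3$, is at most a constant times the distance between their bin probabilities. This exponent is optimal on every parameter box whose shape interval has length at least 2. On such a box the minimax rate from $N$ samples is $N^{-1/(8K-6)}$.

On boxes whose shape interval is shorter than 1, the best exponent lies between $2K$ and $2K+O(K/\log K)$. It equals $2K$ for $K=2,3$, and for every $K$ if the components of each mixture share an unknown power. The classical exponent $2K-1$ therefore fails on every open set of parameters.

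**Keywords:** *Generalized gamma distribution, finite mixtures, identifiability, inverse bound, minimax rate, Birkhoff quadrature.*

## 1. INTRODUCTION

Amplitudes in high resolution synthetic aperture radar (SAR) images are often described by the GΓD [1, 2]. One thematic class may contain several kinds of terrain, so Krylov and Zerubia [3] modeled each class by a finite GΓD mixture, and they showed that such mixtures are identifiable. Their theorem, like Teicher's for gamma mixtures [4], assumes that the whole density is known exactly. An image supplies only a noisy histogram. One therefore wants to know how far apart two mixtures with nearly equal histograms can be.

For strongly identifiable families the answer is an inverse bound with exponent $2K-1$ and the minimax rate $N^{-1/(4K-2)}$. This is due to Heinrich and Kahn [5]; see [6] for later developments. For Gaussian mixtures the exponent becomes $2K$ with an unknown common variance [7], and $4K-2$ with unequal variances [8, 9].

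The work closest to our setting is that of Ho and Nguyen [10] on two-parameter gamma mixtures. They found that strong identifiability fails when two components have equal scales and shapes differing by one. They obtained pointwise rates away from these configurations. At these configurations they showed that the total variation distance dominates no Wasserstein cost $W_p^p$. We know of no earlier uniform bound with an explicit exponent for the three-parameter family.

In this paper we prove such a bound on arbitrary compact parameter sets, singular configurations included. It does not conflict with [10], because $W_p^p$ is linear in a misplaced mass whereas a power of $W_1$ is not. We also analyze a second degeneracy, caused by the unknown power. It has no counterpart in gamma mixtures, and it occurs at every parameter value.

Section 2 states the identifiability theorems, whose upper bounds are proved in Appendices A and B. Section 3 derives the estimation rates. Section 4 constructs the mixtures that give the lower bounds, using a quadrature formula established in Appendix C. Section 5 lists what remains open.

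## 2. STABLE IDENTIFIABILITY OF GΓD MIXTURES

We use the density

$$\mathcal G(r|\nu,\kappa,\sigma)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac r\sigma\Big)^{\kappa\nu-1}\exp\Big[-\Big(\frac r\sigma\Big)^{\nu}\Big],\qquad r>0,\tag{1}$$

with power $\nu\ne0$, shape $\kappa>0$ and scale $\sigma>0$. Negative powers, which are excluded in [3], add the inverse gamma and Fréchet laws.

Let $\Theta$ be a compact set of parameters, and let $\mathcal M_K$ be the set of probability measures on $\Theta$ with at most $K$ atoms. For $H\in\mathcal M_K$, let $P_H$ be the law with density $\int\mathcal G\,dH$. The Wasserstein distance $W(H,H')$ is the supremum of $\int\phi\,d(H-H')$ over 1-Lipschitz functions $\phi$.

Fix a compact interval $I\subset(0,\infty)$ of amplitudes. A *histogram* is a family of disjoint intervals $I_1,\dots,I_Z\subset I$ of positive length. Put

$$D(H,H')=\max_{z\le Z}|P_H(I_z)-P_{H'}(I_z)|.$$

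We study the inequality

$$W(H,H')^{q}\le C\,D(H,H')\qquad\text{for all }H,H'\in\mathcal M_K,\tag{2}$$

where $C$ may depend on $K$, $\Theta$ and the histogram. The components need not be separated, and their weights may be arbitrarily small. Note that $D$ is at most the Hellinger distance, taken here to be the $L^2$ distance between the square roots of the densities.

**Theorem 1.** Let $K\ge2$ and let $\Theta$ be compact.

(i) There is $Z_0=Z_0(K,\Theta,I)$ such that (2) holds with $q=4K-3$ for every histogram with $Z\ge Z_0$.

(ii) Suppose that $\Theta$ contains $\{\nu_0\}\times\{\kappa_0,\kappa_0+1,\kappa_0+2\}\times S$ for an open interval $S$. Then (2) fails for every $q<4K-3$, even with the Hellinger distance in place of $D$.

Theorem 1 of [3] follows from (i) by taking $\Theta$ to be the set of atoms of the two mixtures.

The obstruction in (ii) uses shapes that differ by integers. A narrow shape range removes it, and the exponent is then asymptotically halved. We say that $H$ has a *common power* if all its atoms have the same $\nu$.

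**Theorem 2.** Let $K\ge2$ and $Z\ge Z_0$. Let $\Theta$ be compact with nonempty interior, and suppose that $\max_\Theta\kappa-\min_\Theta\kappa<1$.

(i) Inequality (2) holds with

$$q=q_K:=\min\Big\{\max(2K,\,3K-3),\ \ 2K+\frac{4K}{\log_2K}+2\sqrt K\Big\}.$$

In particular, $q_2=4$ and $q_3=6$.

(ii) If $H$ and $H'$ are each required to have a common power, not necessarily the same one, then (2) holds with $q=2K$.

(iii) Inequality (2) fails for every $q<2K$, even in the class of (ii) and with the Hellinger distance in place of $D$.

## 3. ESTIMATION FROM THE GREY-LEVEL HISTOGRAM

Let $r_1,\dots,r_N$ be independent samples from $P_H$, and let $\hat p_z$ be the fraction that falls in $I_z$. Let $\hat H$ minimize $\max_z|P_{H'}(I_z)-\hat p_z|$ over $H'$ in the compact model class under consideration. This is a minimum distance estimator of the kind discussed in [5, 6].

**Theorem 3.** Let $K\ge2$ and $Z\ge Z_0$. With the class and exponent $q$ of Theorem 1(i), 2(i) or 2(ii),

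$$\sup_H\mathbb E\,W(\hat H,H)=O(N^{-1/(2q)}).$$

Every estimator based on the unquantized sample has maximal risk at least $cN^{-1/(8K-6)}$ in the setting of Theorem 1(ii), and at least $cN^{-1/(4K)}$ in the setting of Theorem 2(iii). Here $c>0$ does not depend on $N$.

*Proof.* The variances of the $\hat p_z$ sum to at most $1/N$, so $\mathbb E\,D(\hat H,H)\le2N^{-1/2}$. The upper bound follows from (2) and Jensen's inequality.

Section 4 gives pairs $H_\pm$ with $W(H_+,H_-)\ge c_1s$ and Hellinger distance $O(s^q)$, for $q=4K-3$ and $q=2K$ respectively. Take $s=c_2N^{-1/(2q)}$ with $c_2$ small. The two laws of the sample are then within $1/2$ in total variation, and Le Cam's two-point bound gives the lower bounds. ∎

Table 1 compares the exponents. An optimal exponent $q$ corresponds to the minimax rate $N^{-1/(2q)}$.

**Table 1:** Optimal exponents in (2).

| Model | $K=2$ | $K=3$ | General $K$ |
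|---|---|---|---|
| Strongly identifiable families [5, 6] | 3 | 5 | $2K-1$ |
| GΓD box, shape range $<1$, common power | 4 | 6 | $2K$ |
| GΓD box, shape range $<1$ | 4 | 6 | between $2K$ and $q_K$ |
| GΓD box, shape range $\ge2$ | 5 | 9 | $4K-3$ |

## 4. LEAST FAVORABLE MIXTURES

The first construction rests on the following formula, proved in Appendix C.

**Lemma 1.** For each $m\ge1$ there are weights $b_i,c_i>0$ and distinct nodes $\xi_i,\zeta_i\in(-1,1)$ such that

$$\int_{-1}^1\psi=\sum_{i=1}^mb_i\psi(\xi_i)-\sum_{i=1}^mc_i\psi'(\zeta_i)\tag{3}$$

for all polynomials $\psi$ of degree at most $4m-1$.

*Proof of Theorem 1(ii).* Take $m=K-1$ and put

$$A_+(u)=e^u+\sum_ic_iu^2e^{\zeta_iu},\qquad A_-(u)=e^{-u}+\sum_ib_iue^{\xi_iu}.$$

Apply (3) to the Taylor polynomial of $x\mapsto ue^{ux}$. This gives $A_+-A_-=O(u^{4K-3})$ at zero. Hence $|A_+-A_-|\le Cu^{4K-3}e^u$ for $u\ge0$. Also $A_\pm\ge e^{-u}$ there.

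Fix $\sigma_0\in S$. Under (1) with $\nu=\nu_0$, the variable $x=(r/\sigma_0)^{\nu_0}$ has a gamma law with shape $\kappa$ and rate $(\sigma_0/\sigma)^{\nu_0}$. For small $s>0$, the functions

$$x^{\kappa_0-1}e^{-x}A_\pm(sx)$$

are therefore proportional to the densities of $x$ under two mixtures $H_\pm\in\mathcal M_K$. By the bounds on $A_\pm$, their square roots are $O(s^{4K-3})$ apart in $L^2$. Normalization preserves this order.

On the other hand, $H_-$ has mass of order $s$ at the shape $\kappa_0+1$, whereas $H_+$ uses only $\kappa_0$ and $\kappa_0+2$. Thus $W(H_+,H_-)\ge c_1s$. ∎

For the second construction put $t=\log r$, $a=\kappa\nu$ and $y=-\nu\log\sigma$. The density of $t$ is proportional to

$$g(t;a,y,\nu)=e^{at}\phi(y+\nu t),\qquad\phi(u)=\exp(-e^u).$$

This function satisfies $\partial_\nu g=\partial_a\partial_yg$, so a change of power can offset a correlation between $a$ and $y$. A relation of the same form occurs in softmax-gated mixtures of experts [11]. We exploit it with the Gauss–Hermite device of Wu and Yang [7]. Let $X_k$ denote the $k$-point Gauss–Hermite random variable. Its moments up to order $2k-1$ are those of the standard normal law.

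*Proof of Theorem 2(iii).* Let $(a_0,y_0,\nu_0)$ correspond to an interior point of $\Theta$, and put

$$g_\pm(t,s)=\mathbb E\,g(t;\,a_0+sX_K,\ y_0\pm sX_K,\ \nu_0\mp s^2).$$

For small $s$, these functions are proportional to mixtures $H_\pm\in\mathcal M_K$, each with a common power. The locally Lipschitz function $|(a-a_0)-(y-y_0)|$ has integral zero under $H_+$ and integral of order $|s|$ under $H_-$. Hence $W(H_+,H_-)\ge c_1|s|$.

Replace $X_K$ for a moment by a standard normal variable $X$. Exponential tilting shifts $X$ by $st$, so $g_\pm$ becomes

$$e^{a_0t+s^2t^2/2}\,\mathbb E\,\phi(y_0+\nu_0t\pm sX).$$

This does not depend on the sign. The $l$-th derivative in $s$ at zero is the expectation of a polynomial of degree at most $l$ in the random variable. The original $g_+$ and $g_-$ therefore have equal derivatives at $s=0$ up to order $2K-1$, and so do their square roots.

Uniformly for small $s$, we have $g_\pm\le C\exp(-c|t|-ce^{\nu_0t/2})$. The derivatives in $s$ up to order $2K$ are bounded by $C(1+|t|+e^{2\nu_0t})^Cg_\pm$. Hence $\partial_s^{2K}\sqrt{g_\pm}$ has an $L^2$ majorant. Taylor's formula gives $\|\sqrt{g_+}-\sqrt{g_-}\|_2=O(s^{2K})$, and normalization preserves this order. ∎

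## 5. CONCLUSIONS

On compact parameter sets, GΓD mixtures with at most $K\ge2$ components are determined by finitely many bin probabilities, with Hölder exponent $1/(4K-3)$. On boxes with shape range at least 2 this is optimal, and a histogram-based estimator attains the minimax rate.

Some questions are not settled here. For shape range below 1, unequal powers and $K\ge4$, we determine the exponent only asymptotically; we conjecture that it is $2K$. For shape range in $[1,2)$ we prove only that it lies between $2K$ and $4K-3$. The constants $Z_0$ and $C$ come from compactness arguments and are not explicit.

## APPENDIX A. PROOF OF THEOREM 1(i)

As in [5], we argue with sequences and compare scales along subsequences. If (2) fails, there is a sequence of pairs $H\ne H'$ with $D=o(\varepsilon^q)$, where $\varepsilon=W(H,H')$ is bounded. We suppress the index and pass to subsequences freely, also in the conclusions of lemmas. Any two nonnegative sequences that we compare then satisfy either $A=o(B)$ or $A\gtrsim B$. The latter means $A\ge cB$ for a constant $c>0$.

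Allowing zero weights, write

$$H-H'=\sum_{j=1}^{2K}\alpha_j\delta_{(\nu_j,\kappa_j,\sigma_j)},$$

where the first $K$ terms come from $H$ and all parameters converge. Put $n_j=\lfloor\lim\kappa_j\rfloor$. In Appendix B we take all $n_j=0$ instead. With either choice, the limits of the numbers $\kappa_j-n_j$ differ by less than 1, and atoms with the same limit have the same $n_j$. Define

$$\beta_j=e^{y_j}=\sigma_j^{-\nu_j},\qquad a_j=\nu_j(\kappa_j-n_j),\qquad\gamma_j=(-1)^{n_j}\frac{\alpha_j|\nu_j|\beta_j^{\kappa_j}}{\Gamma(\kappa_j)}.$$

Let $[w]_n=w(w-1)\cdots(w-n+1)$. For a set $J$ of indices put

$$F_J(w,t)=\sum_{j\in J}\gamma_j[w]_{n_j}\beta_j^{\,w-n_j}e^{(a_j+\nu_jw)t}.$$

Write $F$ for the sum over all indices, and $\|F_J\|_\infty$ for the maximum modulus on the complex bidisc $|w|,|t|\le1$. The difference of the two densities of $t=\log r$ is the entire function

$$f(t)=\sum_j(-1)^{n_j}\gamma_je^{\nu_j\kappa_jt}\exp(-\beta_je^{\nu_jt})=\sum_{l\ge0}\frac{(-1)^l}{l!}F(l,t).\tag{4}$$

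### Step 1. The histogram controls $F$

Each $F_J$ satisfies

$$\prod_j(\partial_t-a_j-\nu_jw)F_J=0,\qquad\prod_j(\partial_w-y_j-\nu_jt)^{n_j+1}F_J=0.\tag{5}$$

Consider a monic linear differential equation of fixed order with bounded constant coefficients. By Cauchy's estimates and the companion system, its solutions obey $|u(z)|\le Ce^{C|z|}\max_{|z|\le1}|u|$. Applying this first in $t$ and then in $w$ gives, for each $R$,

$$|F_J(w,t)|\le C_Re^{C_R|w|}\|F_J\|_\infty\qquad(w\in\mathbb C,\ |t|\le R).\tag{6}$$

**Lemma 2.** If $F\not\equiv0$, then $f/\|F\|_\infty$ converges locally uniformly to a nonzero entire function.

*Proof.* By (6) and Montel's theorem, $F/\|F\|_\infty$ converges to an entire $\Phi$ with $\|\Phi\|_\infty=1$. By (4) and dominated convergence, $f/\|F\|_\infty$ converges to $f_*=\sum_l(-1)^l\Phi(l,\cdot)/l!$. For the rest of this proof, parameters denote their limits. Then $\Phi$ satisfies (5).

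For large real $t$, distinct pairs $(y,\nu)$ give distinct numbers $y+\nu t$. The second equation in (5) gives

$$\Phi=\sum_{(y,\nu)}A_{y,\nu}(w,t)e^{(y+\nu t)w}.$$

Each $A_{y,\nu}$ is a polynomial in $w$, and its coefficients are analytic in $t$ by Cramer's rule. The first operator in (5) preserves the form of each summand, so it annihilates each one:

$$\prod_j\big(\partial_t-a_j+(\nu-\nu_j)w\big)A_{y,\nu}=0.$$

These factors commute. Those with $\nu_j\ne\nu$ raise the degree in $w$, so they are injective and can be cancelled. It follows that

$$A_{y,\nu}=\sum_{a,n}p_{y,\nu,a,n}(t)\,e^{at}[w]_n$$

with polynomials $p_{y,\nu,a,n}$, where $a$ runs over the distinct $a_j$ with $\nu_j=\nu$. Therefore

$$f_*(t)=\sum_{(y,\nu)}\exp(-e^{y+\nu t})\sum_{a,n}(-e^y)^np_{y,\nu,a,n}(t)\,e^{(a+n\nu)t}.$$

The numbers $a/\nu$ differ by less than 1, so the exponents $a+n\nu$ in an inner sum are distinct. Since $\Phi\not\equiv0$, some inner sum is a nonzero exponential polynomial.

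Suppose that $f_*\equiv0$. Expand the outer exponentials in the terms with $\nu<0$. This gives a series $\sum_lp_l(t)e^{\lambda_lt}$ with polynomials $p_l$ and $\lambda_l\downarrow-\infty$, which is both convergent and asymptotic as $t\to+\infty$. The terms with $\nu>0$ decay faster than every exponential. Hence all $p_l$ vanish, and the two groups of terms vanish separately.

We finish with Teicher's ordering argument [4], which also underlies [3]. Among the nonzero terms with $\nu>0$, the one with lexicographically smallest $(\nu,y)$ dominates as $t\to+\infty$. So there are no such terms. Letting $t\to-\infty$ disposes of those with $\nu<0$. This is a contradiction. ∎

Consider the functions $f/\max_{|t|\le1}|f|$ over all pairs in $\mathcal M_K$ with $f\not\equiv0$. By Lemma 2, their closure is a compact family of nonzero entire functions. By Hurwitz's theorem there is $Z_0$ such that each member has fewer than $Z_0$ zeros in $\log I$.

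Let $Z\ge Z_0$. The limit $f_*$ is real on $\mathbb R$ and proportional to a member of this family. It cannot have zero integral over every $\log I_z$, since it would then have a zero inside each. Thus

$$D\gtrsim\|F\|_\infty,\tag{7}$$

which is trivial if $F\equiv0$. It remains to show that $\|F\|_\infty\gtrsim\varepsilon^q$.

### Step 2. A one-dimensional inequality

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $\int\phi\,d\mu$ over 1-Lipschitz $\phi$ with $|\phi|\le1$. Consider a sequence of functionals

$$T\psi=\sum_{j=1}^M\gamma_j\psi^{(n_j)}(x_j)$$

with fixed $M$ and $n_j$, and with arbitrary bounded real $\gamma_j$ and $x_j$. Put

$$\eta=\eta(T)=\Big\|\sum_j\gamma_j\delta_{(n_j,x_j)}\Big\|,\qquad\Delta_L=\max_{0\le l\le L}|T(x^l)|.$$

The next lemma is a quantitative form of the Rolle counts used in Birkhoff interpolation [12].

**Lemma 3.** (a) If $M\ge2$ and $L=2M+\max n_j$, then $\Delta_L\gtrsim\eta^{2M-3}$.

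(b) If all $n_j=0$ and the measure $T$ has at most $L\ge1$ sign changes, then $\Delta_L\gtrsim\eta^L$.

*Proof.* Let $q\ge1$ be the claimed exponent, and suppose that $\eta>0$ and $\Delta_L=o(\eta^q)$. Choose a constant $B\ge1+\max|x_j|$, and let $M_n=\#\{j:n_j=n\}$. On $[-B,B]$ define

$$U_n(x)=\sum_{n_j=n,\ x_j\le x}\gamma_j,\qquad u_{-1}=0,\qquad u_n(x)=U_n(x)-\int_{-B}^xu_{n-1}.$$

Integration by parts shows that $\eta$ is comparable to $\sum_n\int|U_n|$. Also $u_n(-B)=0$, and

$$u_n(B)=T\big((x-B)^n/n!\big)=o(\eta^q)\qquad(n\le L).\tag{8}$$

Let $p$ be the least index with $\int|U_p|\gtrsim\eta$. Then $u_p=U_p+o(\eta)$ uniformly. There is a node-free interval, of length $\lambda$, on which $|U_p|$ is a constant $v$ with $v\lambda\gtrsim\eta$. Both $v$ and $\lambda$ are bounded, so both are $\gtrsim\eta$. On this interval $u_{p+i}^{(i)}=\pm u_p$ has modulus at least $v/2$. The mean value theorem for $i$-th differences gives

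$$\sup|u_{p+i}|\gtrsim v\lambda^i\gtrsim\eta^q\qquad(0\le i\le q).$$

For $n\le p+q$ put $\tau_n=c(4B)^n\eta^q$. Let $k_n$ be the largest number of increasing points at which $u_n$ alternates in sign and has modulus at least $\tau_n$. If $c>0$ is small, then $k_n\ge1$ for $p\le n\le p+q$. Note that $k_{-1}=0$ and $p+q\le L$.

Suppose that $k_n\ge1$, and add $\pm B$ to the alternating points. By (8), we obtain $k_n+1$ consecutive intervals $(x,x']$ on which the increments of $u_n$ alternate in sign and have modulus at least $\tau_n/2$. If such an interval contains no node of order $n$, then $-u_{n-1}$ takes a value there with the sign of the increment and modulus at least $\tau_n/(4B)=\tau_{n-1}$. Deleting one interval shortens an alternation by at most two. Hence

$$k_{n-1}\ge k_n+1-2M_n.$$

Let $\ell\in[0,p]$ be the largest index with $k_{\ell-1}=0$. Iterating from $p+q$ down to $\ell$ gives

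$$k_\ell\ge1+q-2(M-M_\ell).$$

Since $k_{\ell-1}=0$, each of the $k_\ell+1\ge2$ intervals at level $\ell$ contains a node of order $\ell$. So $M_\ell\ge k_\ell+1\ge2$. Therefore $q\le2M-2-M_\ell\le2M-4$, a contradiction in case (a).

In case (b) we have $\ell=0$ and $k_0\ge L+1$. The alternating increments of $U_0$ force at least $L+1$ sign changes of $T$, again a contradiction. ∎

### Step 3. Separating groups of components

Put $i$ and $j$ in the same *column* if $|a_i-a_j|+|\nu_i-\nu_j|=o(\varepsilon)$. Put them in the same *row* if $|y_i-y_j|+|\nu_i-\nu_j|=o(\varepsilon)$. Both are equivalence relations.

**Lemma 4.** Let $J$ be the intersection of an index set $S$ with a column. Then

$$\|F_J\|_\infty\lesssim\varepsilon^{1-|S|}\|F_S\|_\infty.$$

If all $n_j=0$, the same holds for rows.

*Proof.* Put $\omega_j(w)=a_j+\nu_jw$. For $i,j$ in different columns, the quotient

$$\frac{\omega_i-\omega_j}{|a_i-a_j|+|\nu_i-\nu_j|}$$

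converges to a nonzero affine function of $w$. Choose a circle $|w|=R\ge1$ that avoids the zeros of these finitely many limits. On it, $|\omega_i-\omega_j|\gtrsim\varepsilon$ for $i\in J$ and $j\in S\setminus J$.

Fix $w$ on the circle. Let $P$ be the Lagrange polynomial equal to 1 at the $\omega_j$ with $j\in J$, and to 0 at those with $j\in S\setminus J$. Repeated nodes are used once.

A divided difference of order $l\ge1$ vanishes if all its nodes carry the same value. Otherwise we can apply its recursion to two nodes with different values, where the denominator is $\gtrsim\varepsilon$. By induction it is $O(\varepsilon^{-l})$. Newton's formula then bounds the coefficients of $P$ by $O(\varepsilon^{1-|S|})$.

Now $F_J(w,\cdot)=P(\partial_t)F_S(w,\cdot)$. The claim follows from (6), Cauchy's estimates in $t$ and the maximum principle in $w$. For rows, exchange $w$ and $t$ and use the frequencies $y_j+\nu_jt$. ∎

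### Step 4. Conclusion

Put

$$\mu_J=\sum_{j\in J}\gamma_j\delta_{(n_j,\beta_j,a_j,\nu_j)},\qquad T_J\psi=\sum_{j\in J}\gamma_j\psi^{(n_j)}(\beta_j),$$

and omit $J$ when it contains all indices. Atoms with different limits stay apart in these coordinates. Near each limit the change of coordinates is bi-Lipschitz, and the factor that turns $\alpha_j$ into $\gamma_j$ is smooth and nonzero. Hence $\|\mu\|\gtrsim\varepsilon$.

We also have $T_J(x^l)=F_J(l,0)$. By (6), every fixed moment of $T_J$ is $O(\|F_J\|_\infty)$.

For a column $J$ we have $\|\mu_J\|=\eta(T_J)+o(\varepsilon)$. Call the column *heavy* if $\eta(T_J)\gtrsim\varepsilon$. At least one column is heavy.

If exactly one column is heavy, the triangle inequality gives $\eta(T)\gtrsim\varepsilon$. Lemma 3(a) with $M=2K$ gives $\|F\|_\infty\gtrsim\varepsilon^{4K-3}$.

Otherwise some heavy column $J$ has at most $K$ indices. Pad it with zero weights and apply Lemma 3(a) with $M=K$, followed by Lemma 4:

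$$\varepsilon^{2K-3}\lesssim\|F_J\|_\infty\lesssim\varepsilon^{1-2K}\|F\|_\infty.$$

Thus $\|F\|_\infty\gtrsim\varepsilon^{4K-4}\gtrsim\varepsilon^{4K-3}$. In both cases (7) contradicts $D=o(\varepsilon^{4K-3})$. ∎

## APPENDIX B. PROOF OF THEOREM 2(i) AND (ii)

We keep the notation of Appendix A, now with all $n_j=0$. By (7), it is enough to show that $\|F\|_\infty\gtrsim\varepsilon^q$. We need a variant of Lemma 3 whose exponent depends on the number of clusters and not on the number of nodes.

**Lemma 5.** In the setting of Step 2, let all $n_j=0$. Suppose that the nodes are covered by $h\ge2$ intervals of length $o(\eta)$. Then $\Delta_d\gtrsim\eta^d$ for $d=2^{h-1}-1$.

*Proof.* Let $U=U_0$. A *gap* is an interval between consecutive nodes, or between the last node and $B$. Among the gaps on which $\int|U|\gtrsim\eta$, let the shortest have length $\lambda$. Then $\lambda\gtrsim\eta$.

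Join the nodes across all gaps of length $o(\lambda)$. This gives at most $h$ blocks, each of length $o(\lambda)$, at mutual distances $\gtrsim\lambda$. By the choice of $\lambda$, the integral of $|U|$ over the blocks is $o(\eta)$.

Move the mass of each block to its left end, obtaining a measure $T^*$ with distribution function $U^*$. Off the blocks, $U^*=U$. On a block, $U^*$ equals the value of $U$ on the next gap, which is $O(\eta/\lambda)$. Thus $\int|U-U^*|=o(\eta)$. The value of $U$ on the selected gap is a sum of block masses, so some block has a mass $m_0$ with $|m_0|\gtrsim\eta/\lambda$.

Let $z_0$ be the left end of that block. List the other left ends $z_1,z_2,\dots$ in order of increasing distance $d_l=|z_l-z_0|$, and put

$$P(x)=\prod_{l\ge1}\Big(\frac{x-z_l}{z_0-z_l}\Big)^{2^{l-1}}.$$

This polynomial has degree at most $d$ and coefficients $O(\lambda^{-d})$. Moreover, $T^*P=m_0$.

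On the complex disc $|x-z_l|\le\lambda$ with $l\ge1$, the factors before the $l$-th contribute $O((d_l/\lambda)^{2^{l-1}-1})$. The $l$-th contributes at most $(\lambda/d_l)^{2^{l-1}}$, and the later ones are $O(1)$. So $P$ is bounded on these discs, and also on the disc of radius $\lambda$ about $z_0$. Cauchy's estimate gives $P'=O(1/\lambda)$ on all blocks.

It follows that $TP=m_0+o(\eta/\lambda)$. Hence $\Delta_d\gtrsim\eta\lambda^{d-1}\gtrsim\eta^d$. ∎

Suppose that an index set $J$ lies in one row, meets at most $h$ columns, where $h\ge2$, and has $\|\mu_J\|\gtrsim\varepsilon$. Then the measure $\sum_J\gamma_j\delta_{a_j}$ has norm $\gtrsim\varepsilon$, and its moments are $\partial_t^lF_J(0,0)$. Lemma 5 gives

$$\|F_J\|_\infty\gtrsim\varepsilon^{2^{h-1}-1}.\tag{9}$$

*Proof of the first bound in (i).* There are three cases.

1. Exactly one column is heavy. Then $\eta(T)\gtrsim\varepsilon$, and Lemma 3(b) gives $\|F\|_\infty\gtrsim\varepsilon^{2K-1}$.
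2. Some heavy column has at most $K-1$ indices. Lemmas 3(b) and 4 give the exponent $(2K-1)+\max(1,K-2)=\max(2K,3K-3)$.
3. In the remaining case there are exactly two columns, each with $K$ indices. Some row $J$ has $\|\mu_J\|\gtrsim\varepsilon$. Lemma 4 and (9) with $h=2$ give $\|F\|_\infty\gtrsim\varepsilon^{2K}$. ∎

*Proof of the second bound in (i).* Fix $h\ge2$. Call the $h$ columns with the most indices *large*; if there are fewer than $h$ columns, all are large. Every other column has at most $m=\lfloor2K/(h+1)\rfloor$ indices.

Split each row into pieces: its intersection with each column that is not large, and the remainder. Apply Lemma 4 first to a column and then to a row inside it. Each piece $J$ of the first kind then satisfies

$$\|F_J\|_\infty\lesssim\varepsilon^{1-2K-m}\|F\|_\infty.$$

A whole row satisfies the same bound, so the remainder does too, by subtraction.

Every piece meets at most $h$ columns, and some piece has $\|\mu_J\|\gtrsim\varepsilon$. By (9), we obtain the exponent $2K-2+m+2^{h-1}$. The choice $h=1+\lceil\frac12\log_2K\rceil$ gives $m\le4K/\log_2K$ and $2^{h-1}\le2\sqrt K$. ∎

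*Proof of (ii).* We restrict $F$ to a line, where the problem becomes the unknown-variance problem of [7]. Let the two powers be $\nu\ge\nu'$, and suppose that $\|F\|_\infty=o(\varepsilon^{2K})$.

Choose a constant $\tau>0$ such that the numbers $x_j=y_j+\tau a_j$ satisfy

$$|x_i-x_j|\gtrsim|y_i-y_j|+|a_i-a_j|.$$

This is possible because the differences have finitely many limiting directions. With $v=2\tau(\nu-\nu')$,

$$e^{-\nu'\tau w^2}F(w,\tau w)=e^{vw^2/2}\sum_{j\le K}\gamma_je^{x_jw}+\sum_{j>K}\gamma_je^{x_jw}.$$

The derivatives of this function at zero, up to order $2K$, are the moments of the atomic measure

$$\tilde T\psi=\sum_{j\le K}\gamma_j\,\mathbb E\,\psi(x_j+\sqrt v\,X_{K+1})+\sum_{j>K}\gamma_j\psi(x_j).$$

These moments are therefore $o(\varepsilon^{2K})$.

Let $P(x)=\prod_{j>K}(x-x_j)$. A monic polynomial of degree $K$ in a standard normal variable has mean square at least $K!$. Hence

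$$\tilde T(P^2)\ge K!\,v^K\sum_{j\le K}\gamma_j\gtrsim v^K,$$

so $v=o(\varepsilon^2)$. Both $\nu-\nu'$ and the displacements $\sqrt v\,X_{K+1}$ are thus $o(\varepsilon)$. Since $\|\mu\|\gtrsim\varepsilon$, the choice of $\tau$ gives $\|\tilde T\|\gtrsim\varepsilon$.

The measure $\tilde T$ has at most $K$ negative atoms, hence at most $2K$ sign changes. By Lemma 3(b), one of its moments up to order $2K$ has modulus $\gtrsim\varepsilon^{2K}$. This is a contradiction. ∎

## APPENDIX C. DERIVATION OF THE QUADRATURE FORMULA

Gaussian formulas with derivative data, and topological proofs of their existence, are classical [13, 14]. We need prescribed signs for all the weights, so we give a direct continuation argument.

Let $\mathcal P$ be the space of polynomials of degree at most $4m-1$. Let $\mathcal C\subset\mathcal P^*$ consist of the functionals $\psi\mapsto\int_{-1}^1\psi\rho$ with $\rho$ continuous and strictly positive on $[-1,1]$. This is an open convex cone. By separation, it contains every functional that is positive on all nonzero $\psi\in\mathcal P$ with $\psi\ge0$ on $[-1,1]$.

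Let $\mathcal Q$ be the set of functionals given by the right side of (3), with positive weights and distinct nodes in $(-1,1)$. We show that $\mathcal Q\cap\mathcal C$ is nonempty, open and closed in $\mathcal C$. It then equals $\mathcal C$, and $\rho=1$ gives Lemma 1.

*It is nonempty.* Put $\xi=(3+2\sqrt3)^{-1/2}$ and $\zeta=-\xi/\sqrt3$. Direct substitution shows that $\frac12\int_{-1}^1\psi=\psi(\xi)-\xi\psi'(\zeta)$ for cubics. Fix distinct $z_1,\dots,z_m\in(-1,1)$. Uniformly over $\psi\in\mathcal P$ of norm one,

$$\sum_i\big[\psi(z_i+s\xi)-s\xi\,\psi'(z_i+s\zeta)\big]=\frac12\sum_i\int_{-1}^1\psi(z_i+sx)\,dx+O(s^4).$$

By Hermite interpolation, some $\psi^{(l)}(z_i)$ with $l\le3$ is bounded away from zero. If $\psi\ge0$ on $[-1,1]$, equivalence of norms on $\mathcal P$ shows that the sum of integrals is at least $cs^3$. For small $s>0$ the left side therefore belongs to $\mathcal Q\cap\mathcal C$.

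*It is open.* Up to nonzero factors, the derivatives of the right side of (3) in its $4m$ parameters are

$$\psi(\xi_i),\quad\psi'(\xi_i),\quad\psi'(\zeta_i),\quad\psi''(\zeta_i).$$

Suppose that all of them vanish for some $\psi\in\mathcal P$ with $\psi'\not\equiv0$. They account for $3m$ zeros of $\psi'$, counted with multiplicity. Between consecutive $\xi_i$ there is also a zero of odd multiplicity. It is either new or raises the multiplicity at some $\zeta_j$ to at least three. This gives $4m-1$ zeros, although $\deg\psi'\le4m-2$. Hence only $\psi=0$ is annihilated, and the inverse function theorem applies.

*It is closed.* Let functionals in $\mathcal Q$ converge to an element of $\mathcal C$ with density $\rho$. Testing with $1$ and $x$ bounds $\sum b_i$ and $\sum c_i$. The limit is therefore given by a formula with nonnegative weights and nodes in $[-1,1]$. Put

$$\varphi(x)=\sum_{\xi_i\le x}b_i-\int_{-1}^x\rho.$$

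Then $\varphi(1)=0$, and integration by parts gives

$$\int_{-1}^1P\varphi+\sum_ic_iP(\zeta_i)=0\qquad(\deg P\le4m-2).\tag{10}$$

Let $E$ be the union of the closure of $\{\varphi>0\}$ and the points $\zeta_i$ with $c_i>0$. The function $\varphi$ decreases strictly between its jumps. Hence every component $[l,l']$ of $E$, possibly a single point, begins at a node of positive weight.

Take $P=-\prod(x-l)(x-l')$, with the product over the components. Divide it by $1-x$ if $1\in E$, and by $1+x$ if $-1\in E$. The resulting polynomial is nonnegative on $E$ and nonpositive elsewhere in $[-1,1]$. It makes the left side of (10) strictly positive, so its degree is at least $4m-1$.

It follows that $E$ has $2m$ components. Thus all weights are positive, and the nodes are the distinct left ends of these components. Each $\xi_i$ begins an interval on which $\varphi>0$, so $\xi_i<1$. Then $\varphi$ decreases to zero at 1, and 1 is the right end of a component of positive length. In particular, 1 is not a node and the division by $1-x$ took place. The degree bound now excludes $-1\in E$. All nodes are therefore interior, and the limit belongs to $\mathcal Q$. ∎

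## 6. REFERENCES

[1] E. W. Stacy, "A generalization of the gamma distribution," *Ann. Math. Statist.*, vol. 33, pp. 1187–1192, 1962.

[2] H.-C. Li, W. Hong, and Y.-R. Wu, "Generalized Gamma distribution with MoLC estimation for statistical modeling of SAR images," in *Proceedings of APSAR*, 2007, pp. 525–528.

[3] V. A. Krylov and J. Zerubia, "Generalized gamma mixtures for supervised SAR image classification," 2010.

[4] H. Teicher, "Identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 34, pp. 1265–1269, 1963.

[5] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, pp. 2844–2870, 2018.

[6] X. Nguyen and Y. Wei, "Optimal transport based theory for latent structured models," arXiv:2601.11465.

[7] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, pp. 1981–2007, 2020.

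[8] H. Nguyen, D. Le, A. Rinaldo, and N. Ho, "Separation-dependent minimax rates for finite location-scale Gaussian mixtures," arXiv:2612.46005.

[9] "Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances," arXiv:2612.49006.

[10] N. Ho and X. Nguyen, "Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures," arXiv:1501.02497.

[11] H. Nguyen, T. Nguyen, and N. Ho, "Demystifying softmax gating function in Gaussian mixture of experts," in *Advances in Neural Information Processing Systems*, 2023.

[12] K. Atkinson and A. Sharma, "A partial characterization of poised Hermite–Birkhoff interpolation problems," *SIAM J. Numer. Anal.*, vol. 6, pp. 230–235, 1969.

[13] D. L. Barrow, "On multiple node Gaussian quadrature formulae," *Math. Comp.*, vol. 32, pp. 431–439, 1978.

[14] N. Dyn, "On the existence of Hermite–Birkhoff quadrature formulas of Gaussian type," *J. Approx. Theory*, vol. 31, pp. 22–32, 1981.
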